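\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\TT}{\mathscr{T}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}

\title{Perron Solutions to Superlinear Hamilton-Jacobi Equations with Borel Data Upper or Lower Semicontinuous at Each Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove existence and uniqueness for the Cauchy problem for Hamilton-Jacobi equations whose Hamiltonian is Borel measurable in time and state and need not be fiber-convex. The Hamiltonian has superlinear power growth in the fiber, with matching structure conditions. At each point it is either upper or lower semicontinuous, uniformly in the fiber relative to that growth, and the side may change from point to point. This covers two ordered continuous phases, one of which occupies an arbitrary Borel set. Solutions are meant in the sense of Perron, as common limits of subsolutions and supersolutions of the equations with frozen coefficients. They are the limit of all sufficiently fine samplings of the Hamiltonian, and in the convex case they equal the value function. If time and state enter only at lower order, semicontinuity is needed only in the state, for almost every time. Existence can fail when the semicontinuity assumption is violated on a single line. The proof rests on the determinacy of Borel games.
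\end{abstract}

\end{frontmatter}

\section{Introduction}

The theory of viscosity solutions of Crandall and Lions (\cite{CL,CIL}) makes the problem
\begin{equation}\label{HJ}
\partial_t u+H(t,x,Du)=0\quad\text{in } ]0,+\infty[\times\R^n,\qquad u(0,\cdot)=u_0,
\end{equation}
well posed for large classes of continuous Hamiltonians, convex or not. Ishii \cite{I85} and Lions and Perthame \cite{LP} showed that measurability in time is enough. For Bellman equations, Frankowska, Plaskacz and Rze\.zuchowski \cite{FPR} characterized the value function by conditions on its epigraph, imposed for almost every time, among functions whose epigraph is absolutely continuous in time. A recent extension of the time-measurable theory is given in \cite{BK}. In these uniqueness results the data are continuous in the state.

Our starting point is the paper of Basco \cite{B}. Motivated by mechanics, it seeks a notion of solution for measurable data which does not presuppose absolute continuity, and it proposes continuous epigraphs of locally bounded variation. Conditions imposed for almost every time cannot achieve this by themselves. If $H\equiv0$ and $c$ is the Cantor function, extended by $1$, then $0$ and $1-c(t)$ both belong to that class, vanish at infinity, and solve the equation for almost every $t$. In integration theory, Perron's method removes this difficulty by using major and minor functions which satisfy an inequality at \emph{every} point (cfr.\ \cite{Saks}). The method gives no special role to time. This suggests asking whether it can solve \eqref{HJ} for data which are measurable in the state as well.

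For discontinuities in the state, the known results are mainly of three kinds. For convex Hamiltonians, the underlying variational problem leads to the theories of Newcomb and Su \cite{NS}, Camilli and Siconolfi \cite{CS}, and Briani and Davini \cite{BD}. For discontinuities on junctions, hypersurfaces or stratifications, one imposes transmission conditions, see \cite{IM,LS} and the monograph \cite{BC}. For semicontinuous source terms, Giga and Hamamuki \cite{GH} select a solution as the envelope of supersolutions satisfying a strengthened inequality. The last approach is the closest to ours. We know of no existence and uniqueness result for non-convex Hamiltonians which jump on a general Borel set.

The main result of this paper, Theorem \ref{main}, provides one. We assume superlinear power growth and structure conditions in the fiber. We also assume that $H$ is Borel and that, at each point $(t,x)$, it is either upper or lower semicontinuous, uniformly in the fiber relative to its growth. Then the supremum of the minor functions equals the infimum of the major functions. For instance, the theorem applies to
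\[
\partial_t u+h(Du)=\mathbf 1_E(t,x)\qquad\text{and}\qquad \partial_t u+(1+\mathbf 1_E(t,x))\,h(Du)=0
\]
for \emph{every} Borel set $E$, where $h$ is locally Lipschitz, positively homogeneous of degree $m>1$, and positive off the origin. The solution is the limit of the viscosity solutions obtained by sampling $H$, and it is the value function when $H$ is convex. Lower order terms may be merely measurable in time. For autonomous equations with Lipschitz initial data, superlinearity can be replaced by coercivity (Corollary \ref{auto}). A source with three values shows that the semicontinuity assumption cannot be omitted (Proposition \ref{example}). We do not consider state constraints, and we use no result of \cite{B}.

If $H$ is semicontinuous from the same side everywhere, monotone approximation suffices. When the side depends on the point, we use instead an infinite game. One player claims a bound on the solution, and the other challenges it on ever shorter time intervals. The winner is decided by the side of semicontinuity at the limit point. The game is determined by Martin's theorem \cite{M75}, and a winning strategy yields a major or a minor function. Our treatment of the second player's strategy adapts a device from Martin's work on Blackwell games \cite{M98}. Even the case $H=A|p|^2+\mathbf 1_E$ contains a nontrivial fact: a Borel set which is negligible on all Lipschitz graphs has zero width in the sense of Alberti, Cs\"ornyei and Preiss \cite{ACP}. The equivalence of pure and uniform pure unrectifiability for Borel sets was announced by M\'ath\'e (cfr.\ \cite{MP}), and we claim no priority for this consequence.

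Section 2 fixes the notation and Section 3 states the results. They are proved in Section 4, except for two lemmas of a more classical nature, which are proved in the Appendix.

\section{Preliminaries and Notations}

We put $Q=[0,+\infty[\times\R^n$, with its relative topology, and write $z=(t,x)$. Closed balls are denoted by $B(x,r)$, the supremum norm by $\|\cdot\|$, and the Lebesgue measure by $\mu$. We write $C_b$ for the bounded continuous functions on $\R^n$, and $\CC$ for the continuous functions on $Q$ which are bounded on each strip $[0,T]\times\R^n$. Partitions of unity are continuous and locally finite.

If $G(z,p)$ is continuous, a \emph{subsolution for $G$} in a set $W$ is a viscosity subsolution of $\partial_tu+G(t,x,Du)=0$ in the interior of $W$ in $\R^{n+1}$. Supersolutions are understood in the same way. We use freely the elementary properties and the stability of these notions (\cite{CIL}).

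Fix $m>1$ and $\Lambda\geq1$, and put $m'=m/(m-1)$ and $\varpi(p)=1+|p|^m$. Let $\HH$ be the set of all $h:\R^n\to\R$ such that, for all $p,q\in\R^n$ and $\lambda\in[1/2,1]$,
\begin{align}
&\Lambda^{-1}|p|^m-\Lambda\leq h(p)\leq\Lambda|p|^m+\Lambda,\label{ha}\\
&|h(p)-h(q)|\leq\Lambda(1+|p|+|q|)^{m-1}|p-q|,\label{hb}\\
&\lambda h(p/\lambda)\geq h(p)+(1-\lambda)(\Lambda^{-1}|p|^m-\Lambda).\label{hc}
\end{align}
Condition \eqref{hc} is an integrated form of the coercivity of $\ps{p}{Dh(p)}-h(p)$. The set $\HH$ is stable under convex combinations and under arbitrary suprema and infima. For a suitable $\Lambda$ it contains each of the following functions.
\begin{itemize}
\item[-] $h_1+h_2$, where $h_2$ is globally Lipschitz and $h_1$ is locally Lipschitz, positively $m$-homogeneous, and positive off the origin. Here one uses $\lambda^{1-m}\geq1+(m-1)(1-\lambda)$.
\item[-] Any convex $h$ satisfying \eqref{ha}, the new constant depending only on $m$ and the old one. Indeed, for $\nu\in\partial h(p)$ we have $\lambda h(p/\lambda)\geq h(p)+(1-\lambda)h^*(\nu)$ and $|\nu||p|\geq h(p)-h(0)$, and \eqref{conj} below applies.
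\end{itemize}
Here $h^*(\nu)=\sup_p\{\ps{p}{\nu}-h(p)\}$ is the Fenchel transform. By \eqref{ha}, the supremum may be restricted to $|p|^m\leq C(1+|\nu|^{m'})$, and
\begin{equation}\label{conj}
\alpha|\nu|^{m'}-\Lambda\leq h^*(\nu)\leq\beta|\nu|^{m'}+\Lambda,
\end{equation}
where $\alpha|\cdot|^{m'}$ and $\beta|\cdot|^{m'}$ are the transforms of $\Lambda|\cdot|^m$ and $\Lambda^{-1}|\cdot|^m$.

A map $H:Q\to\HH$ is \emph{upper semicontinuous at $z$} if, for every $\eps>0$, there is a neighborhood $W$ of $z$ such that
\[
H(z',p)\leq H(z,p)+\eps\varpi(p)\qquad\forall z'\in W,\ \forall p\in\R^n.
\]
\emph{Lower semicontinuity at $z$} is defined by $H(z',p)\geq H(z,p)-\eps\varpi(p)$. We call $H$ \emph{regular} if it has both properties at every point. If $(\chi_i)$ is a partition of unity and $h_i\in\HH$, then $\sum_i\chi_ih_i$ is regular. For a regular $G$ and $u_0\in C_b$, the Cauchy problem has a unique viscosity solution $u^G\in\CC$ (Lemma \ref{regular}).

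We shall use the following form of Borel determinacy. Two players move alternately, with perfect information. Each move is chosen from a finite non-empty set which depends on the previous moves. The infinite plays form a compact space for the product topology.

\begin{theorem}[Martin, \cite{M75}]\label{martin}
If the set of plays won by the first player is Borel, and all other plays are won by the second, then one of the players has a winning strategy.
\end{theorem}

\section{The Main Result}

\begin{definition}[Minor and Major Functions]\rm
A function $u\in\CC$ is a \emph{minor function} for \eqref{HJ} if $u(0,\cdot)\leq u_0$ and every $z\in Q$ has a neighborhood in which $u$ is a subsolution for the frozen Hamiltonian $p\mapsto H(z,p)$.

A function $v\in\CC$ is a \emph{major function} if $v(0,\cdot)\geq u_0$ and every $z\in Q$ has a neighborhood in which $v$ is a supersolution for $p\mapsto H(z,p)$.
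\end{definition}

\begin{definition}[Perron Solution]\rm
A \emph{Perron solution} of \eqref{HJ} is a function on $Q$ which is both a locally uniform limit of minor functions and a locally uniform limit of major functions.
\end{definition}

Our standing assumption is:
\begin{itemize}[leftmargin=3em]
\item[\textbf{H}] $H(z,\cdot)\in\HH$ for all $z\in Q$, and $H(\cdot,p)$ is Borel for all $p\in\R^n$.
\end{itemize}
We combine it with one of two semicontinuity assumptions:
\begin{itemize}[leftmargin=3em]
\item[\textbf{S.1}] at each $z\in Q$, $H$ is upper semicontinuous or lower semicontinuous;
\item[\textbf{S.2}] $\sup_{z,z'\in Q}|H(z,p)-H(z',p)|=o(|p|^m)$ as $|p|\to\infty$; moreover, for a.e.\ $t$ and every $x$, the functions $H(t,\cdot,p)$, $p\in\R^n$, are all upper semicontinuous at $x$ or all lower semicontinuous at $x$.
\end{itemize}

\begin{theorem}\label{main}
Assume \textnormal{\textbf{H}} and either \textnormal{\textbf{S.1}} or \textnormal{\textbf{S.2}}, and let $u_0\in C_b$. Then \eqref{HJ} has exactly one Perron solution $U$. It belongs to $\CC$, satisfies $U(0,\cdot)=u_0$, and has the following properties.
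\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $U$ is the supremum of the minor functions and the infimum of the major functions.
\item For every compact $D\subset Q$ and $\eta>0$ there is $\varrho:Q\to]0,+\infty[$ such that $|u^G-U|\leq\eta$ on $D$ whenever
\[
G(z,p)=\sum_i\chi_i(z)H(z_i,p),
\]
where $z_i\in Q$ and $(\chi_i)$ is a partition of unity with $\supp\chi_i\subset B(z_i,\varrho(z_i))$.
\item If $H$ is fiber-convex, then $U$ is the value function
\[
V(t,x)=\inf\Big\{u_0(\xi(0))+\int_0^tH^*(s,\xi(s),\xi'(s))\,ds\Big\},
\]
the infimum being over all absolutely continuous $\xi$ with $\xi(t)=x$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{auto}
Let $H=H(x,p)$ be Borel in $x$, with $H(\cdot,0)$ bounded. Suppose that, uniformly in $x$, $H(x,\cdot)$ is Lipschitz on bounded sets and tends to $+\infty$ at infinity. Suppose also that, at each $x$, the functions $H(\cdot,p)$ are all upper semicontinuous or all lower semicontinuous. If $u_0$ is bounded and Lipschitz, then exactly one function is a locally uniform limit both of Lipschitz minor functions and of Lipschitz major functions. This function is Lipschitz.
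\end{corollary}

\begin{proposition}\label{example}
Let $n=1$ and $u_0=0$. There is a Borel function $f:Q\to\{0,1,2\}$ such that $H=p^2/2-f(t,x)$ is upper or lower semicontinuous at every point off the line $\{x=0\}$, and \eqref{HJ} has no Perron solution.
\end{proposition}

\begin{remark}\rm\
\begin{enumerate}[label=(\alph*)]
\item Let $H_1\leq H_0$ be regular and let $E\subset Q$ be Borel. The Hamiltonian equal to $H_1$ on $E$ and to $H_0$ elsewhere is lower semicontinuous on $E$ and upper semicontinuous off $E$. So \textbf{S.1} holds, although $H$ may be discontinuous everywhere.

\item If $H$ is regular, Lemma \ref{scaling} shows that $U$ is the viscosity solution. In general, by (i), $U$ is nondecreasing in $u_0$, nonincreasing in $H$, and nonexpansive in $u_0$ for the supremum norm. Statement (ii) is the analogue of the Kurzweil-Henstock-McShane description of an integral by Riemann sums. Like $V$, the solution may depend on the values of $H$ on Lebesgue null sets.

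\item Let $E$ be a Borel set which meets the graph of every Lipschitz curve, and hence of every absolutely continuous one, in a null set of times. For $H=A|p|^2+\mathbf 1_E$ with $A>0$, and $u_0=0$, we have $V=0$. So there is a minor function $u$ with $u(T,\cdot)\geq-\eta$ on a given ball. It is a subsolution for $A|p|^2$ in $Q$, and for $A|p|^2+1$ in an open set $O\supset E$. Comparing it with the value functions of $A|p|^2+\theta$, for continuous $0\leq\theta\leq\mathbf 1_O$, we get
\[
\mu\{t\leq T\mid (t,\xi(t))\in O\}\leq\eta+TM^2/(4A)
\]
for every $M$-Lipschitz $\xi$ with $\xi(T)$ in that ball. This is the zero width property mentioned in the Introduction.
\end{enumerate}
\end{remark}

\section{Proofs}

\subsection{Comparison and Regular Hamiltonians}

We call $u$ an \emph{almost subsolution} for $H:Q\to\HH$ in $W$ if, for every interior point $z$ of $W$ and every $\eps>0$, it is a subsolution for $H(z,\cdot)-\eps\varpi$ near $z$. \emph{Almost supersolutions} are defined with $H(z,\cdot)+\eps\varpi$. Minor functions are almost subsolutions, and so are the subsolutions for a regular $H$. The next two lemmas are proved in the Appendix.

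\begin{lemma}[Local Comparison]\label{local}
For all $N,T>0$ there is $K=K(N,T,m,\Lambda)\geq1$ with the following property. Let $H:Q\to\HH$ be any map, let $0\leq s<t\leq s+T$, and let $W=[s,t[\times B(x,R)$. Let $u$ be an upper semicontinuous almost subsolution and $v$ a lower semicontinuous almost supersolution in $W$. If $|u|,|v|\leq N$ and $u(s,\cdot)\leq v(s,\cdot)$ on $B(x,R)$, then
\[
u(\tau,x)-v(\tau,x)\leq K\exp\Big(-\frac{R}{K(t-s)^{1/m}}\Big)\qquad\forall\tau\in[s,t[.
\]
\end{lemma}

For continuous functions the estimate extends to $\tau=t$. Letting $R\to\infty$ gives the global comparison principle.

\begin{lemma}\label{regular}
Let $G$ be regular, $s\geq0$, and $\varphi\in C_b$. There is a unique continuous viscosity solution for $G$ on $[s,+\infty[\times\R^n$ which is bounded on strips and equals $\varphi$ at time $s$. Denote its value at time $t$ by $S^G_{[s,t]}\varphi$. Then:
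\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $S^G_{[s,t]}=S^G_{[\tau,t]}S^G_{[s,\tau]}$ for $s\leq\tau\leq t$, and $\|S^G_{[s,t]}\varphi\|\leq\|\varphi\|+\Lambda(t-s)$;
\item for fixed $N,r>0$, the functions $S^G_{[s,s+r]}\varphi$ with $G$ regular, $s\geq0$, and $\|\varphi\|\leq N$ have a common modulus of continuity;
\item for fixed $u_0\in C_b$, the family $\{u^G\mid G\text{ regular}\}$ is relatively compact in $\CC$ for locally uniform convergence.
\end{enumerate}
\end{lemma}

For $0<\delta\leq1/2$ and $u,v\in\CC$ we put
\[
u_\delta=(1-\delta)u-\delta\big((\Lambda+1)t+\|u_0\|\big),\qquad
v^\delta=\frac{v}{1-\delta}+2\delta\big((\Lambda+1)t+\|u_0\|\big).
\]
These operations preserve the inequalities $u(0,\cdot)\leq u_0$ and $v(0,\cdot)\geq u_0$. Let $\kappa=2^{1-m}/\Lambda$.

\begin{lemma}\label{scaling}
Let $h\in\HH$ and $\eps\geq0$. If $u$ is a subsolution for $h-\eps\varpi$ in $W$, then $u_\delta$ is a subsolution for $h+(\kappa\delta-2^m\eps)\varpi$ in $W$. If $v$ is a supersolution for $h+\eps\varpi$ in $W$, then $v^\delta$ is a supersolution for $h-(\kappa\delta-2^m\eps)\varpi$ in $W$.
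\end{lemma}

\begin{proof}
Let $\lambda=1-\delta$. The function $\lambda u$ is a subsolution for $\lambda(h-\eps\varpi)(p/\lambda)$. By \eqref{hc}, this is at least $h(p)+\kappa\delta|p|^m-\delta\Lambda-2^m\eps\varpi(p)$. The function $v/\lambda$ is a supersolution for $\lambda^{-1}(h+\eps\varpi)(\lambda p)$. By \eqref{hc} at the point $\lambda p$, this is at most $h(p)-\kappa\delta|p|^m+2\delta\Lambda+2^m\eps\varpi(p)$. Since $\kappa\leq1$, the terms linear in $t$ absorb the constants.
\end{proof}

\subsection{A Dichotomy}

A sequence $(G_k)$ of regular Hamiltonians is \emph{asymptotically below} $H$ if, for every $z\in Q$ and $\eta>0$, there are a neighborhood $W$ of $z$ and $k_0$ such that
\[
G_k(z',\cdot)\leq H(z,\cdot)+\eta\varpi\qquad\forall z'\in W,\ \forall k\geq k_0.
\]
It is \emph{asymptotically above} $H$ if the same holds with $G_k(z',\cdot)\geq H(z,\cdot)-\eta\varpi$. For a non-empty $W\subset Q$ we set
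\[
H^-_W=\inf_{z\in W}H(z,\cdot)\in\HH,\qquad H^+_W=\sup_{z\in W}H(z,\cdot)\in\HH.
\]

\begin{proposition}\label{dichotomy}
Assume \textnormal{\textbf{H}} and \textnormal{\textbf{S.1}}. Let $z_0=(t_0,x_0)$ with $t_0>0$, $c_0\in\R$, and $0<\eps\leq1/8$. Then there are regular Hamiltonians $G_k$, with $H^-_Q\leq G_k\leq H^+_Q$, for which one of the following holds:
\begin{enumerate}[label=\textnormal{(\Roman*)}]
\item $(G_k)$ is asymptotically below $H$, and $u^{G_k}(z_0)\leq c_0+6\eps$ for all $k$;
\item $(G_k)$ is asymptotically above $H$, and $u^{G_k}(z_0)\geq c_0-6\eps$ for all $k$.
\end{enumerate}
If $H$ is fiber-convex then, after enlarging $\Lambda$, the requirement $H^-_Q\leq G_k\leq H^+_Q$ may be replaced by the fiber-convexity of $G_k$.
\end{proposition}

\begin{proof}
\textsc{Step 1 (Positions):}
Put $N(t)=\|u_0\|+\Lambda t$ and $N=N(t_0)+1$. Let $K$ be given by Lemma \ref{local} for $N$ and $T=t_0$. Define
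\[
r_k=2^{-k}t_0,\qquad\eps_k=4^{-k}\eps,\qquad\rho_k=Kr_k^{1/m}\log(K/\eps_k),\qquad\sigma_k=2r_k+\sum_{i\geq k}\rho_i.
\]
Then $\sigma_k\to0$. The error in Lemma \ref{local} is at most $\eps_k$ when $R=\rho_k$ and $t-s\leq r_k$.

A \emph{position of depth $k$} is a quadruple $q=(I,x,\varphi,c)$. Here $I=[s,t]\subset[0,t_0]$ has length $r_k$, $x\in\R^n$, $c\in\R$, and $\varphi\in C_b$ satisfies $\|\varphi\|\leq N(s)$. It stands for the claim that the solution issued from $\varphi$ at time $s$ is at most $c$ at the point $z_q=(t,x)$. For a regular $G$ we put
\[
e_G(q)=S^G_I\varphi(x)-c.
\]
Let $P(q)=I\times B(x,\rho_k)$ and $P'(q)=\{z\in Q\mid\dist(z,P(q))\leq r_k\}$. By Lemma \ref{local}, for regular $G$ and $G'$,
\begin{equation}\label{box}
G\geq G'\text{ on }P(q)\quad\Longrightarrow\quad e_G(q)\leq e_{G'}(q)+\eps_k.
\end{equation}
Write $h_q^\pm=H^\pm_{P'(q)}$. We call $q$ \emph{true} if $e_{h_q^-}(q)\leq0$. We call it \emph{false} if it is not true and $e_{h_q^+}(q)\geq0$. Otherwise $q$ is \emph{undecided}, which means that
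\begin{equation}\label{undecided}
e_{h_q^+}(q)<0<e_{h_q^-}(q).
\end{equation}
By Lemma \ref{regular}-(i), every position with $c\geq N(t_0)$ is true.

\medskip
\textsc{Step 2 (Splitting a position):}
Let $q=(I,x,\varphi,c)$ have depth $k$. Let $\tau$ be the midpoint of $I$, and let $I^-$, $I^+$ be its first and second halves. By Lemma \ref{regular}-(ii) there is $\ell>0$ such that
\[
|S^G_{I^-}\varphi(y)-S^G_{I^-}\varphi(y')|\leq\eps_k\qquad\text{for }|y-y'|\leq\ell\text{ and all regular }G.
\]
Fix a finite set $Y=Y(q)\subset B(x,\rho_k)$ and continuous functions $\chi_y\geq0$, $y\in Y$, supported in $B(y,\ell)$, whose sum is $1$ on $B(x,\rho_k)$. Let $A_k=\eps_k\mathbb Z\cap[-N,N]$. Note that $\max A_k\geq N(t_0)$ and $\min A_k\leq-N(t_0)$.

For $a=(a_y)\in A_k^Y$, let $\psi_a$ be the function $\sum_ya_y\chi_y$ truncated at the levels $\pm N(\tau)$. We define positions of depth $k+1$ by
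\[
q[y,b]=(I^-,y,\varphi,b)\quad(y\in Y,\ b\in A_k),\qquad q[a]=(I^+,x,\psi_a,c).
\]
We claim that, for every regular $G$ and $0\leq e\leq1/2$,
\begin{align}
e_G(q[y,a_y])\leq e\ \ \forall y\in Y&\ \Longrightarrow\ e_G(q)\leq e_G(q[a])+e+2\eps_k,\label{up}\\
e_G(q[y,a_y])\geq-e\ \ \forall y\in Y&\ \Longrightarrow\ e_G(q)\geq e_G(q[a])-e-2\eps_k.\label{down}
\end{align}
Indeed, the hypothesis of \eqref{up} gives $S^G_{I^-}\varphi\leq\sum_ya_y\chi_y+e+\eps_k$ on $B(x,\rho_k)$. Since $|S^G_{I^-}\varphi|\leq N(\tau)$, the sum may be replaced by $\psi_a$. Apply Lemma \ref{local} on $I^+\times B(x,\rho_k)$ to the solutions issued from $S^G_{I^-}\varphi$ and $\psi_a+e+\eps_k$. Both are bounded by $N$, and we obtain \eqref{up}. The proof of \eqref{down} is the same, with the inequalities reversed.

\medskip
\textsc{Step 3 (The game):}
The game starts at $q_0=([0,t_0],x_0,u_0,c_0)$. At an undecided position $q$ of depth $k$, Player I chooses $a\in A_k^{Y(q)}$. Player II then either \emph{challenges} some $y\in Y(q)$, and the game moves to $q[y,a_y]$, or \emph{accepts}, and the game moves to $q[a]$. Player I wins if a true position is reached, and Player II wins if a false one is reached. Such plays are continued by dummy moves.

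If $q$ has depth $j$ and $q'$ is $q$ or a later position of the same play, then
\begin{equation}\label{nest}
P'(q')\subset B(z_q,\sigma_j).
\end{equation}
So, along a play whose positions $q_k$ are all undecided, the points $z_{q_k}$ converge. We let Player I win this play if $H$ is upper semicontinuous at the limit point. Otherwise Player II wins, and by \textbf{S.1} $H$ is then lower semicontinuous at the limit point.

The plays which stay undecided form a closed set, and by \eqref{nest} the limit point is a continuous function on it. Moreover, $H$ is upper semicontinuous at $z$ if and only if for every rational $\eta>0$ there is a set $W\ni z$ in a fixed countable base of $Q$ such that
\[
H^+_W(p)\leq H(z,p)+\eta\varpi(p)\qquad\forall p\in\mathbb Q^n.
\]
By \textbf{H}, this is a Borel condition on $z$. Hence Theorem \ref{martin} applies, and one of the players has a winning strategy.

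\medskip
\textsc{Step 4 (From a strategy to a tree):}
We extract a finitely branching tree $\TT$ of partial plays consistent with the winning strategy. Each node is labelled by its current position, and we use the same letter for both. The leaves will be the nodes which are true or false.

\emph{Suppose that Player I wins.} Let $\TT$ consist of all partial plays consistent with the strategy, stopped at the first position which is not undecided. All leaves are true, and $H$ is upper semicontinuous at the limit of each infinite branch. Let $q\in\TT$ be undecided, of depth $k$. By \eqref{up} with $e=6\eps_{k+1}=\frac32\eps_k$, for every regular $G$,
\begin{equation}\label{treeup}
e_G(q')\leq6\eps_{k+1}\text{ for all children }q'\text{ of }q\quad\Longrightarrow\quad e_G(q)\leq6\eps_k.
\end{equation}

\emph{Suppose that Player II wins.} We construct $\TT$ inductively. Consider a node whose position $q$ is undecided, of depth $k$. For $y\in Y(q)$, let $C_y$ be the set of all $b\in A_k$ such that the strategy challenges $y$ in reply to some move $a$ with $a_y=b$. For $b\in C_y$ the position $q[y,b]$ is not true, because the strategy is winning. Hence $b<N(t_0)\leq\max A_k$. So we may define a move $a^*\in A_k^{Y(q)}$ by
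\[
a^*_y=\max C_y+\eps_k\ \text{ if }C_y\neq\emptyset,\qquad a^*_y=\min A_k\ \text{ if }C_y=\emptyset.
\]
Since $a_y^*\notin C_y$ for every $y$, the strategy accepts $a^*$. The children of our node are the following:
\begin{itemize}
\item[-] its continuation by $a^*$, which leads to $q[a^*]$;
\item[-] for each $y$ with $C_y\neq\emptyset$, one continuation consistent with the strategy which leads to $q[y,\max C_y]$.
\end{itemize}
All leaves of $\TT$ are false, and $H$ is lower semicontinuous at the limit of each infinite branch. For every regular $G$,
\begin{equation}\label{treedown}
e_G(q')\geq-6\eps_{k+1}\text{ for all children }q'\text{ of }q\quad\Longrightarrow\quad e_G(q)\geq-6\eps_k.
\end{equation}
Indeed, $e_G(q[y,a_y^*])$ is at least $-6\eps_{k+1}-\eps_k=-\frac52\eps_k$ if $C_y\neq\emptyset$, and it is nonnegative otherwise. So \eqref{down} gives $e_G(q)\geq-(\frac32+\frac52+2)\eps_k$.

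In both cases, let $F$ be the set of limits of the infinite branches of $\TT$. It is compact, being a continuous image of a compact set. If $F=\emptyset$, then $\TT$ is finite by K\"onig's lemma. Suppose that $F\neq\emptyset$ and fix $j$. By the same lemma, the nodes of depth $j$ which lie on no infinite branch have finitely many descendants. So every sufficiently deep node $q$ descends from a node of depth $j$ on an infinite branch, and by \eqref{nest} $P(q)$ lies within distance $2\sigma_j$ of $F$. Thus there are positive numbers $\delta_k\to0$ such that
\begin{equation}\label{near}
P(q)\subset\{z\mid\dist(z,F)\leq\delta_k\}\qquad\text{for all }q\in\TT\text{ of depth }k.
\end{equation}
In particular, the family $\{P(q)\}_{q\in\TT}$ is locally finite in $Q\setminus F$.

\medskip
\textsc{Step 5 (From the tree to the Hamiltonians):}
Suppose that Player I wins. By local finiteness, $Q\setminus F$ is covered by open sets $W_i$ so small that $W_i\subset P'(q)$ whenever $q\in\TT$ and $W_i$ meets $P(q)$. Take a partition of unity $(\chi_i)$ on $Q\setminus F$ subordinate to this cover, and put $G_\infty=\sum_i\chi_iH^-_{W_i}$. This Hamiltonian is regular on $Q\setminus F$, and
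\begin{equation}\label{Ginf}
G_\infty\leq H\ \text{ on }Q\setminus F,\qquad G_\infty\geq h_q^-\ \text{ on }P(q)\setminus F\quad\forall q\in\TT.
\end{equation}

Next, take a partition of unity $(\chi_i^k)_i$ on $Q$ whose supports have diameter at most $\sigma_k$. Let $W_i^k$ be the closed $2\sigma_k$-neighborhood of $\supp\chi_i^k$ in $Q$, and put $\widehat G_k=\sum_i\chi_i^kH^+_{W_i^k}$. If $q$ has depth $k$, then $P'(q)$ has diameter at most $2\sigma_k$ by \eqref{nest}. Therefore
\begin{equation}\label{Ghat}
\begin{aligned}
&H(z,\cdot)\leq\widehat G_k(z,\cdot)\leq H^+_{Q\cap B(z,3\sigma_k)}&&\text{for all }z\in Q,\\
&\widehat G_k\geq h_q^+\ \text{ on }P(q)&&\text{for all }q\in\TT\text{ of depth }k.
\end{aligned}
\end{equation}

Let $\theta_k:Q\to[0,1]$ be continuous, equal to $1$ where $\dist(\cdot,F)\leq\delta_k$ and to $0$ where $\dist(\cdot,F)\geq2\delta_k$. If $F=\emptyset$, take $\theta_k=0$ and consider only indices $k$ larger than the depth of $\TT$. The Hamiltonian
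\[
G_k=\theta_k\widehat G_k+(1-\theta_k)G_\infty
\]
is regular and lies between $H_Q^-$ and $H^+_Q$.

Let $q$ be a leaf of depth $j\leq k$. By \eqref{Ginf} and \eqref{Ghat}, $G_k\geq h_q^-$ on $P(q)$. Since $q$ is true, \eqref{box} gives $e_{G_k}(q)\leq\eps_j$. Now let $q\in\TT$ be undecided, of depth $k$. By \eqref{near} and \eqref{Ghat}, $G_k\geq h_q^+$ on $P(q)$. So \eqref{box} and \eqref{undecided} give $e_{G_k}(q)\leq\eps_k$. Backward induction from depth $k$, using \eqref{treeup}, yields
\[
u^{G_k}(z_0)-c_0=e_{G_k}(q_0)\leq6\eps.
\]

We check that $(G_k)$ is asymptotically below $H$. If $z\notin F$, then $G_k=G_\infty$ in a fixed neighborhood of $z$ for all large $k$. The required inequality follows from the regularity of $G_\infty$ and from \eqref{Ginf}. If $z\in F$, then $H$ is upper semicontinuous at $z$. The inequality then follows from $G_k(z',\cdot)\leq H^+_{Q\cap B(z',3\sigma_k)}$, which holds for all $z'\in Q$. This proves (I).

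If Player II wins, define $G_k$ in the same way with
\[
G_\infty=\sum_i\chi_iH^+_{W_i},\qquad\widehat G_k=\sum_i\chi_i^kH^-_{W_i^k}.
\]
Now $G_k\leq h_q^+$ on $P(q)$ for every leaf $q$, and the leaves are false. Also $G_k\leq h_q^-$ on $P(q)$ for every undecided $q\in\TT$ of depth $k$. By \eqref{box}, \eqref{undecided} and \eqref{treedown}, we get $e_{G_k}(q_0)\geq-6\eps$. Finally, $G_\infty\geq H$ off $F$, $G_k(z',\cdot)\geq H^-_{Q\cap B(z',3\sigma_k)}$ for all $z'$, and $H$ is lower semicontinuous at the points of $F$. So $(G_k)$ is asymptotically above $H$, and (II) holds.

\medskip
\textsc{Step 6 (The convex case):}
Enlarge $\Lambda$ so that $\HH$ contains all convex functions which satisfy \eqref{ha} with the original constant. Repeat the proof with $H^-_W$ replaced by its convex envelope. This envelope belongs to $\HH$, decreases when $W$ increases, and is at most $H(z,\cdot)$ for $z\in W$. The only other property of $H_W^-$ used above is its lower bound near a point $z$ of lower semicontinuity. Let $h=H(z,\cdot)$ and $0<\eta\leq1/\Lambda$. By \eqref{ha},
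\[
h-\eta\varpi\ \geq\ (1-\eta\Lambda)h-\eta(\Lambda^2+1)\ \geq\ h-\eta(2\Lambda^2+1)\varpi.
\]
The middle function is convex. So that lower bound passes to the convex envelope, with $\eta$ multiplied by a constant.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let $\underline U$ be the supremum of the minor functions and $\overline U$ the infimum of the major functions. The proof has five parts.

\medskip
\textbf{(A)}: \emph{Reduction to $\overline U\leq\underline U$.} The solution for $H_Q^+$ with initial datum $u_0$ is a minor function, and the one for $H_Q^-$ is a major function. By Lemma \ref{local}, every minor function lies below every major function. Hence
\[
-\|u_0\|-\Lambda t\leq\underline U\leq\overline U\leq\|u_0\|+\Lambda t,\qquad\underline U(0,\cdot)=\overline U(0,\cdot)=u_0.
\]
A Perron solution $U$ satisfies $\overline U\leq U\leq\underline U$. This gives uniqueness and (i).

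Conversely, suppose that $\underline U=\overline U$. Let $D$ be compact and $\eta>0$. Each point of $D$ has a neighborhood on which some major function exceeds some minor function by less than $\eta$. Finite maxima of minor functions are minor functions, and finite minima of major functions are major functions. So there are a minor function $u$ and a major function $v$ with
\begin{equation}\label{sandwich}
u\leq\underline U=\overline U\leq v\leq u+\eta\quad\text{on }D.
\end{equation}
Thus $\underline U$ is a Perron solution, and it belongs to $\CC$.

\medskip
\textbf{(B)}: \emph{Existence under} \textbf{S.1}. Fix $z_0$, $c_0$, $\eps$ as in Proposition \ref{dichotomy}. In case (I), by Lemma \ref{regular}-(iii), a subsequence of $u^{G_k}$ converges locally uniformly to some $v\in\CC$. We have $v(0,\cdot)=u_0$ and $v(z_0)\leq c_0+6\eps$. By stability, for every $z\in Q$ and $\eta>0$, $v$ is a supersolution for $H(z,\cdot)+\eta\varpi$ near $z$. Taking $\eta=2^{-m}\kappa\delta$ and using Lemma \ref{scaling}, we see that $v^\delta$ is a major function. Letting $\delta\to0$ gives $\overline U(z_0)\leq c_0+6\eps$.

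In case (II), the same argument gives $\underline U(z_0)\geq c_0-6\eps$. If $\underline U(z_0)<\overline U(z_0)$, both conclusions fail when $c_0$ is the midpoint and $\eps$ is small. Hence $\underline U=\overline U$.

\medskip
\textbf{(C)}: \emph{Statement} (iii) \emph{under} \textbf{S.1}. Let $G$ be regular and fiber-convex. By dynamic programming, the upper and lower semicontinuous envelopes of its value function are a subsolution and a supersolution for $G$. By \eqref{conj} they are bounded on strips and equal $u_0$ at $t=0$. So this value function is $u^G$, by Lemma \ref{local}. We now apply Proposition \ref{dichotomy} with fiber-convex $G_k$.

In case (I), choose curves $\xi_k$ with $\xi_k(t_0)=x_0$ whose cost for $G_k$ is at most $c_0+6\eps+1/k$. By \eqref{conj} they are bounded in $W^{1,m'}$. Along a subsequence, $\xi_k$ converges uniformly to some $\xi\in W^{1,m'}$, and the nonnegative measures $(G_k^*(s,\xi_k,\xi_k')+\Lambda)\,ds$ converge weakly to a measure $\gamma$ on $[0,t_0]$. Fix $s\in]0,t_0[$, $p\in\R^n$ and $\eta>0$. For all small $r>0$ and all large $k$, on $[s,s+r]$ we have
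\[
G_k^*(\cdot,\xi_k,\xi_k')\geq\ps{p}{\xi_k'}-H(s,\xi(s),p)-\eta\varpi(p).
\]
Consequently
\[
\gamma([s,s+r])\geq\ps{p}{\xi(s+r)-\xi(s)}+r\big(\Lambda-H(s,\xi(s),p)-\eta\varpi(p)\big).
\]
Divide by $r$, let $r\to0$ and $\eta\to0$, and take the supremum over $p$. The density of the absolutely continuous part of $\gamma$ is then at least $H^*(s,\xi(s),\xi'(s))+\Lambda$ for a.e.\ $s$. Hence $V(z_0)\leq c_0+6\eps$.

In case (II), $\limsup_kG_k^*(z,\nu)\leq H^*(z,\nu)$ for all $z$ and $\nu$, because the suprema may be restricted to a ball independent of $k$. A curve of finite cost belongs to $W^{1,m'}$. So \eqref{conj} and Fatou's lemma give $V(z_0)\geq\limsup_ku^{G_k}(z_0)\geq c_0-6\eps$.

Together with \textbf{(B)}, this shows that $U(z_0)$ and $V(z_0)$ are both at most $c_0+6\eps$ or both at least $c_0-6\eps$. Since $c_0$ and $\eps$ are arbitrary, they are equal.

\medskip
\textbf{(D)}: \emph{Existence and} (iii) \emph{under} \textbf{S.2}. Fix $0<\delta\leq1/2$. There is $C_\delta\geq1$ such that
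\begin{equation}\label{osc}
|H(z,p)-H(z',p)|\leq\kappa\delta\varpi(p)+C_\delta\qquad\forall z,z'\in Q,\ \forall p\in\R^n.
\end{equation}
Consider the functions $t\mapsto\sup_{y\in O}H(t,y,p)$ and $t\mapsto\inf_{y\in O}H(t,y,p)$, where $p\in\mathbb Q^n$ and $O$ ranges over a countable base of $\R^n$. They are Lebesgue measurable, since projections of Borel sets are. By Lusin's theorem there is an open set $J\subset[0,+\infty[$, with $\mu(J)\leq\delta/C_\delta$, such that their restrictions to the complement of $J$ are all continuous. We may assume that $J$ contains the exceptional times of \textbf{S.2}.

Let $Z=Q\setminus(J\times\R^n)$. At each point of $Z$, the restrictions to $Z$ of the functions $H(\cdot,p)$, $p\in\mathbb Q^n$, are all upper or all lower semicontinuous in $(t,x)$. By \eqref{hb} this holds uniformly for $p$ in bounded sets. For large $p$ we use the first condition in \textbf{S.2}. Thus $H|_Z$ is upper or lower semicontinuous at each point in the sense of Section 2.

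Take a partition of unity $(\chi_i)$ on $Q\setminus Z$ such that the diameter of $\supp\chi_i$ is at most its distance from $Z$. Let $z_i\in Z$ be a point nearest to $\supp\chi_i$. Put
\[
\widetilde H=H\ \text{ on }Z,\qquad\widetilde H=\sum_i\chi_iH(z_i,\cdot)\ \text{ on }Q\setminus Z.
\]
If $z\in Z$ and $\chi_i(z')\neq0$, then $|z_i-z|\leq3|z'-z|$. Therefore $\widetilde H$ satisfies \textbf{H} and \textbf{S.1}. Let $\widetilde U$ be its Perron solution.

Put $b(t)=C_\delta\,\mu(J\cap[0,t])\leq\delta$, and let $u$ be a minor function for $\widetilde H$. We claim that $u_\delta-b$ is a minor function for $H$. By Lemma \ref{scaling}, $u_\delta$ is a subsolution for $\widetilde H(z,\cdot)+\kappa\delta\varpi$ near each $z$. If $z\notin Z$, then $b'=C_\delta$ near $z$, and \eqref{osc} gives the required inequality. If $z\in Z$, then $\widetilde H(z,\cdot)=H(z,\cdot)$. Subtracting the continuous nondecreasing function $b$ preserves subsolutions, as one sees by mollifying $b$. This proves the claim.

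Similarly, $v^\delta+b$ is a major function for $H$ whenever $v$ is one for $\widetilde H$. Hence
\[
(\widetilde U)_\delta-\delta\leq\underline U\leq\overline U\leq(\widetilde U)^\delta+\delta.
\]
Since $|\widetilde U|\leq\|u_0\|+\Lambda t$, both $\underline U$ and $\overline U$ are within $C\delta$ of $\widetilde U$ on each strip, with $C$ independent of $\delta$. So $\underline U=\overline U$.

If $H$ is fiber-convex, so is $\widetilde H$, and $\widetilde U$ is its value function by \textbf{(C)}. By \eqref{osc},
\[
|H^*(t,x,\nu)-\widetilde H^*(t,x,\nu)|\leq C\delta(1+|\nu|^{m'})+C_\delta\mathbf 1_J(t).
\]
By \eqref{conj}, the derivatives of nearly optimal curves for either problem are bounded in $L^{m'}$ independently of $\delta$. Thus $|V-\widetilde U|\leq C\delta$ on each strip, and $U=V$ follows as $\delta\to0$.

\medskip
\textbf{(E)}: \emph{Statement} (ii). Take $u$ and $v$ as in \eqref{sandwich}. Choose $\varrho(z)$ so that $u$ is a subsolution and $v$ is a supersolution for $H(z,\cdot)$ in $Q\cap B(z,2\varrho(z))$. Let $G$ be as in the statement. At any point $z$ with $t>0$, the viscosity inequalities hold for every $H(z_i,\cdot)$ with $\chi_i(z)>0$. So they hold for the convex combination $G(z,\cdot)$. By comparison $u\leq u^G\leq v$, and hence $|u^G-U|\leq\eta$ on $D$. \qed

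\subsection{Proofs of Corollary \ref{auto} and Proposition \ref{example}}

\begin{proof}[Proof of Corollary \ref{auto}]
Let $\pi_R$ be the projection onto $B(0,R)$, and put
\[
H^R(x,p)=H(x,\pi_Rp)+\max\{|p|-R,0\}^2.
\]
This Hamiltonian satisfies \textbf{H} and \textbf{S.1} with $m=2$ and some $\Lambda$. A function which is $R$-Lipschitz in $x$ is a minor or major function for $H$ if and only if it is one for $H^R$. So Lipschitz minor functions lie below Lipschitz major functions, which gives uniqueness.

Let $L_0$ be the Lipschitz constant of $u_0$, and let $C_0$ be the supremum of $|H(x,p)|$ over $x\in\R^n$ and $|p|\leq L_0$. Choose $L>L_0$ such that $H>C_0$ for $|p|\geq L$. Apply Proposition \ref{dichotomy} to $H^{2L}$. Replace $G_k$ by $\max_{0\leq t\leq t_0}G_k(t,x,p)$ in case (I), and by the corresponding minimum in case (II). The new Hamiltonians are regular and autonomous. They still satisfy (I) or (II), by comparison and by the compactness of $[0,t_0]$.

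We have $|G_k|\leq C_0$ for $|p|\leq L_0$, so $|u^{G_k}(t,\cdot)-u_0|\leq C_0t$. By invariance under time translations, $u^{G_k}$ is $C_0$-Lipschitz in $t$. Since $G_k\geq C_0$ for $|p|\geq L$, and we may choose $L$ so that $H\geq C_0+1$ there, the subsolution inequality shows that $u^{G_k}$ is $L$-Lipschitz in $x$. The minor and major functions obtained in \textbf{(B)} are therefore $2L$-Lipschitz in $x$ and uniformly Lipschitz in $t$. So they are minor and major functions for $H$, and we conclude as in \textbf{(B)} and \textbf{(A)}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{example}]
For $k\geq1$ let $x_k=2^{-k}$ and $\tau_k=x_k^2/8$. Let $E$ be the union of the segments
\[
[j\tau_k,(j+\tfrac14)\tau_k]\times\{x_k\},\qquad j\geq0,\ k\geq1.
\]
Put $f=0$ on $E$, $f=1$ on $\{x=0\}$, and $f=2$ elsewhere. Off the line, $f$ takes its minimum or its maximum value, which gives the stated semicontinuity.

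A minor function $u$ satisfies, in the viscosity sense, $\partial_tu\leq1$ near $[0,2]\times\{0\}$ and $\partial_tu\leq0$ near $E$. Since $1/\tau_k$ is an integer, it follows that $u(1,x_k)\leq3/4$ for large $k$. Hence $u(1,0)\leq3/4$.

Choose a $1$-periodic $g\in C^1(\R;[-1,0])$ with $g'\leq1/2$ and $g'=-1$ on $[0,1/4]$. Choose $\zeta\in C^1(\R;[0,1])$ supported in $[-1,1]$, with $\zeta(0)=1$ and $|\zeta'|\leq2$. Define
\[
w(t,x)=t+\sum_{k\geq1}\tau_k\,g(t/\tau_k)\,\zeta\big(4(x-x_k)/x_k\big).
\]
The terms of the sum have disjoint supports, and $|w-t|\leq x^2$. So $w$ is differentiable everywhere. Its gradient is $(1,0)$ on $\{x=0\}$ and $(0,0)$ on $E$. Moreover $\partial_tw\leq3/2$ and $|\partial_xw|\leq1/2$ everywhere. Thus $\partial_tw+|\partial_xw|^2/2\leq f$ at every point, and $w(0,\cdot)\leq0$.

Let $v$ be a major function and $0<\eta<1$. Suppose that
\[
w-v-2\eta t-\eta\sqrt{1+x^2}-\frac{\eta}{2-t}
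\]
is positive somewhere in $[0,2[\times\R$. Then it attains its maximum at a point $z$ with $t>0$. The supersolution inequality for the resulting Fr\'echet subgradient of $v$ gives
\[
f(z)\leq\partial_tw(z)-2\eta+\tfrac12(|\partial_xw(z)|+\eta)^2<f(z),
\]
which is absurd. Letting $\eta\to0$, we get $v(1,0)\geq w(1,0)=1$. So there is no Perron solution.
\end{proof}

\section*{Appendix}

We prove here Lemmas \ref{local} and \ref{regular}. The first proof uses the classical device of multiplying the subsolution by a constant close to $1$. Statement (ii) of Lemma \ref{regular} is a qualitative form of the H\"older estimates of Cannarsa and Cardaliaguet \cite{CC}. We give a short direct argument based, like theirs, on comparison with Hopf-Lax formulas.

\begin{proof}[Proof of Lemma \ref{local}]
By \eqref{hc}, \eqref{hb} and Young's inequality, there are $c_1,C_1>0$, depending only on $m$ and $\Lambda$, such that
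\begin{equation}\label{gain}
\lambda h\Big(\frac{p+\delta q}{\lambda}\Big)-h(p)\geq\delta\big(c_1|p|^m-C_1(1+|q|^m)\big)
\end{equation}
for all $h\in\HH$, $p,q\in\R^n$, $0<\delta\leq1/2$ and $\lambda=1-\delta$. Put
\[
r=t-s,\qquad A=2N+(C_1+1)(T+1),\qquad\rho=2Ar^{1/m}.
\]
We claim the following. If $B(y,\rho)\subset B(x,R)$, $0<d\leq2N$, and $u-v\leq d$ on $[s,t[\times B(y,\rho)$, then $u-v\leq d/2$ on $[s,t[\times\{y\}$. Iterating from $d=2N$ gives $(u-v)(\tau,x)\leq2N\,2^{-\lfloor R/\rho\rfloor}$, which implies the lemma.

To prove the claim, let $\delta=d/(2A)\leq1/2$, $\lambda=1-\delta$, $\eta>0$, and
\[
\psi(\tau,y')=N+r^{-1/m}\sqrt{|y'-y|^2+\eta^2}+\big(C_1(1+r^{-1})+1\big)(\tau-s)+\frac{\eta}{t-\tau}.
\]
We have $\lambda u-v\leq u-v+\delta N$. So $\lambda u-v\leq\delta\psi$ for $\tau=s$ and for $|y'-y|=\rho$. Suppose that this inequality fails somewhere in $[s,t[\times B(y,\rho)$. Then $\lambda u-v-\delta\psi$ attains its maximum at an interior point $\hat z$. Let $(z_j,z_j')$ maximize
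\[
\lambda u(z)-v(z')-\delta\psi(z)-j|z-z'|^2-|z-\hat z|^2
\]
over $z,z'$ in a small closed ball centered at $\hat z$. Then $z_j,z_j'\to\hat z$. Set
\[
(a_j,p_j)=2j(z_j-z_j'),\qquad(b_j,q_j)=\nabla\psi(z_j)+2(z_j-\hat z)/\delta,
\]
so that $(b_j,q_j)\to\nabla\psi(\hat z)$. Let $h=H(\hat z,\cdot)$ and $\eps>0$. For large $j$,
\begin{align*}
a_j+\delta b_j+\lambda h\Big(\frac{p_j+\delta q_j}{\lambda}\Big)&\leq\eps\lambda\varpi\Big(\frac{p_j+\delta q_j}{\lambda}\Big),\\
a_j+h(p_j)&\geq-\eps\varpi(p_j).
\end{align*}
Subtracting and using \eqref{gain}, we obtain, with $C=C(m)$,
\[
\delta b_j+\delta c_1|p_j|^m\leq\delta C_1(1+|q_j|^m)+C\eps(1+|p_j|^m+|q_j|^m).
\]
For $C\eps\leq\delta c_1$ the terms in $p_j$ can be dropped. Letting $j\to\infty$ and then $\eps\to0$, we get
\[
\partial_\tau\psi(\hat z)\leq C_1(1+|D\psi(\hat z)|^m)\leq C_1(1+r^{-1}).
\]
This contradicts the definition of $\psi$. Hence $\lambda u-v\leq\delta\psi$ throughout. Letting $\eta\to0$ gives $(u-v)(\tau,y)\leq\delta A=d/2$.
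\end{proof}

\begin{proof}[Proof of Lemma \ref{regular}]
The Hopf-Lax solutions for $\Lambda|p|^m+\Lambda$ and $\Lambda^{-1}|p|^m-\Lambda$ are, respectively, a subsolution and a supersolution for $G$. They are continuous, bounded on strips, and equal to $\varphi$ at time $s$. Perron's method in the form of Ishii \cite{I87}, together with Lemma \ref{local}, gives a unique continuous solution $u$ between them. Uniqueness gives the semigroup property. So, for $s\leq\tau<t$,
\begin{align}
u(t,x)&\geq\min_y\Big\{u(\tau,y)+\alpha\Big(\frac{|x-y|}{(t-\tau)^{1/m}}\Big)^{m'}\Big\}-\Lambda(t-\tau),\label{HLlow}\\
u(t,x)&\leq\min_y\Big\{u(\tau,y)+\beta\Big(\frac{|x-y|}{(t-\tau)^{1/m}}\Big)^{m'}\Big\}+\Lambda(t-\tau).\label{HLup}
\end{align}
This proves (i).

To prove (ii), let $t=s+r$, and fix $x\in\R^n$ and an integer $l\geq1$. Below, $C$ depends only on $N,r,m,\Lambda$. Put $\tau_j=t-2^{-j}r$ for $0\leq j\leq2l$, $\tau_{2l+1}=t$, and $y_{2l+1}=x$. Using \eqref{HLlow}, choose successively $y_{2l},\dots,y_0$ such that
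\[
u(\tau_{j+1},y_{j+1})\geq u(\tau_j,y_j)+\alpha e_j^{m'}-\Lambda(\tau_{j+1}-\tau_j),\qquad e_j=\frac{|y_{j+1}-y_j|}{(\tau_{j+1}-\tau_j)^{1/m}}.
\]
Summing gives $\sum_je_j^{m'}\leq C$ and $u(\tau_j,y_j)\leq u(t,x)+\Lambda2^{-j}r$. The numbers $d_j=|x-y_j|/(t-\tau_j)^{1/m}$ satisfy $d_j\leq\sum_{i\geq j}2^{-(i-j)/m}e_i$. By Young's convolution inequality, $\sum_jd_j^{m'}\leq C$. Hence $d_j^{m'}\leq C/l$ for some $j\in[l,2l]$. Applying \eqref{HLup} at $(t,x')$ with $\tau=\tau_j$ and $y=y_j$, we obtain
\[
u(t,x')-u(t,x)\leq\beta\Big((C/l)^{1/m'}+(4^l/r)^{1/m}|x-x'|\Big)^{m'}+2^{1-l}\Lambda r.
\]
Choosing first $l$ large and then $|x-x'|$ small proves (ii).

Finally, on a strip $[0,T]\times\R^n$, \eqref{HLlow} and \eqref{HLup} give, for $\tau<t$,
\[
|u^G(t,x)-u^G(\tau,x)|\leq\Lambda(t-\tau)+\sup_{|y-x|\leq C'(t-\tau)^{1/m}}|u^G(\tau,y)-u^G(\tau,x)|,
\]
with $C'$ independent of $G$. Together with (ii) and the continuity of $u_0$, this shows that the functions $u^G$ are equicontinuous at every point of $Q$. Statement (iii) follows from the Ascoli-Arzel\`a theorem.
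\end{proof}

\begin{thebibliography}{99}

\bibitem{ACP} G. Alberti, M. Cs\"ornyei, D. Preiss, Differentiability of Lipschitz functions, structure of null sets, and other problems, in: Proceedings of the International Congress of Mathematicians, Vol.~III, 2010, 1379--1394.

\bibitem{BK} E. Bandini, C. Keller, Path-dependent Hamilton-Jacobi equations with $u$-dependence and time-measurable Hamiltonians, arXiv:2408.02145.

\bibitem{BC} G. Barles, E. Chasseigne, An illustrated guide of the modern approaches of Hamilton-Jacobi equations and control problems with discontinuities, arXiv:1812.09197.

\bibitem{B} V. Basco, Weak epigraphical solutions to Hamilton-Jacobi-Bellman equations on infinite horizon, arXiv:2208.08720.

\bibitem{BD} A. Briani, A. Davini, Monge solutions for discontinuous Hamiltonians, ESAIM Control Optim. Calc. Var. 11 (2005), 229--251.

\bibitem{CS} F. Camilli, A. Siconolfi, Hamilton-Jacobi equations with measurable dependence on the state variable, Adv. Differential Equations 8 (2003), 733--768.

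\bibitem{CC} P. Cannarsa, P. Cardaliaguet, H\"older estimates in space-time for viscosity solutions of Hamilton-Jacobi equations, Comm. Pure Appl. Math. 63 (2010), 590--629.

\bibitem{CIL} M. G. Crandall, H. Ishii, P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, Bull. Amer. Math. Soc. 27 (1992), 1--67.

\bibitem{CL} M. G. Crandall, P.-L. Lions, Viscosity solutions of Hamilton-Jacobi equations, Trans. Amer. Math. Soc. 277 (1983), 1--42.

\bibitem{FPR} H. Frankowska, S. Plaskacz, T. Rze\.zuchowski, Measurable viability theorems and the Hamilton-Jacobi-Bellman equation, J. Differential Equations 116 (1995), 265--305.

\bibitem{GH} Y. Giga, N. Hamamuki, Hamilton-Jacobi equations with discontinuous source terms, Comm. Partial Differential Equations 38 (2013), 199--243.

\bibitem{IM} C. Imbert, R. Monneau, Flux-limited solutions for quasi-convex Hamilton-Jacobi equations on networks, Ann. Sci. \'Ec. Norm. Sup\'er. 50 (2017), 357--448.

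\bibitem{I85} H. Ishii, Hamilton-Jacobi equations with discontinuous Hamiltonians on arbitrary open sets, Bull. Fac. Sci. Engrg. Chuo Univ. 28 (1985), 33--77.

\bibitem{I87} H. Ishii, Perron's method for Hamilton-Jacobi equations, Duke Math. J. 55 (1987), 369--384.

\bibitem{LP} P.-L. Lions, B. Perthame, Remarks on Hamilton-Jacobi equations with measurable time-dependent Hamiltonians, Nonlinear Anal. 11 (1987), 613--621.

\bibitem{LS} P.-L. Lions, P. E. Souganidis, Viscosity solutions for junctions: well posedness and stability, Rend. Lincei Mat. Appl. 27 (2016), 535--545.

\bibitem{MP} O. Maleva, D. Preiss, Cone unrectifiable sets and non-differentiability of Lipschitz functions, Israel J. Math. 232 (2019), 75--108.

\bibitem{M75} D. A. Martin, Borel determinacy, Ann. of Math. 102 (1975), 363--371.

\bibitem{M98} D. A. Martin, The determinacy of Blackwell games, J. Symbolic Logic 63 (1998), 1565--1581.

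\bibitem{NS} R. T. Newcomb, J. Su, Eikonal equations with discontinuities, Differential Integral Equations 8 (1995), 1947--1960.

\bibitem{Saks} S. Saks, Theory of the Integral, 2nd ed., Monografie Matematyczne 7, Warsaw, 1937.

\end{thebibliography}

\end{document}
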